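# A short proof of the central limit theorem for the PaRIS algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The particle-based, rapid incremental smoother (PaRIS) of Olsson and Westerborn approximates smoothed additive functionals online in general hidden Markov models. We give a short, self-contained proof of its central limit theorem, with the explicit asymptotic variance and for any number of backward draws. Centering the auxiliary statistics reduces the only nonlinear term of the analysis to a linear one, which vanishes by dominated convergence. No concentration inequality is needed, and the transition density need not be bounded. We also restore an initial term that is missing from the original variance formula, and recover the long-term stability of the algorithm from a single variance bound.

## 1. Introduction

This paper concerns the Monte Carlo error of online smoothing in hidden Markov models (HMMs). Let $\phi_{0:t}$ be the conditional law of the hidden states $X_{0:t}=(X_0,\dots,X_t)$ given the observations up to time $t$. Likelihood-based inference calls for the expectations $\phi_{0:t}h_t$ of *additive functionals*

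$$
h_t(x_{0:t})=\sum_{s=0}^{t-1}\tilde h_s(x_s,x_{s+1}). \tag{1.1}
$$

PaRIS [11] estimates these by attaching a statistic to each of the $N$ particles of a particle filter. Each statistic is updated by averaging over $\tilde N$ randomly drawn predecessors. The main result of [11] is a central limit theorem (CLT), as $N\to\infty$ with $\tilde N$ fixed. Its explicit variance explains why the algorithm is stable as soon as $\tilde N\ge2$.

### 1.1. Previous work

Replacing the backward draws by exact averages gives the forward-filtering backward-smoothing (FFBSm) algorithm. CLTs for FFBSm were proved by Del Moral, Doucet and Singh [5] and by Douc, Garivier, Moulines and Olsson [6]; see also Jasra [9]. For PaRIS the noise in the statistics does not vanish as $N$ grows, so their second moments must be tracked as well.

The proof in [11] runs three inductions. The first gives a Hoeffding-type inequality (Theorem 1 there), the second the limit of the squared statistics (Lemma 13), and the third the CLT (Theorem 3), through a variance recursion that then has to be solved. Each of the last two uses a triangular-array theorem of Douc and Moulines [7]. Each also has to identify the limit of a squared ratio of particle averages, by means of a generalized dominated convergence lemma (Lemma 14). Throughout, references to statements in [11] are to the arXiv version of December 2014.

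Gloaguen, Le Corff and Olsson [8] extended the CLT to pseudo-marginal and auxiliary particle filters. Mastrototaro, Olsson and Alenlöv [10] proved one for an adaptive variant, again by an induction based on [7]. These extensions are outside our scope. Dau and Chopin [3] obtained non-asymptotic convergence and stability results for a large class of backward samplers.

### 1.2. Our approach

We subtract from each statistic the quantity that it estimates, and test the unnormalized particle measure on quadratic polynomials in the residual. This has three consequences.

- The squared ratio now has limit zero, so an upper bound suffices. We bound one factor by a constant, and the denominator of the other cancels against the density of the new particle. What remains is linear in the particle measure.
- Since the unnormalized measure is unbiased, the expectation of this linear term has an integrable bound that does not depend on $N$. Ordinary dominated convergence applies, and a single induction gives all the laws of large numbers we need.
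- The unnormalized error is the terminal value of a martingale, so the asymptotic variance is read off as a sum of limits of conditional variances.

The first two points are the source of the simplification. Most other ingredients are borrowed. The martingale for unnormalized particle measures is classical [4] and was used for FFBSm in [5, Theorem 5.2]; an unbiasedness property of PaRIS appears in [1]. The conditional characteristic function argument is standard [2, 4], and dominated convergence arguments for particle backward kernels occur in [6, 9]. Affine test functions and the one-step moment computation come from [11, Lemmas 12 and 13]. No result from these papers is used without proof.

### 1.3. Outline

Section 2 describes the model and the algorithm. Section 3 states the CLT (Theorem 1) and the variance bound (Theorem 4), and Section 4 concludes. The proofs are in Appendix A, where Sections A.1 and A.2 contain the entire proof of the CLT.

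## 2. Preliminaries

### 2.1. Notation

All functions are measurable. We write $\|h\|_\infty$ for the supremum norm and $\operatorname{osc}(h)=\sup h-\inf h$. Kernels act on functions to the right and on measures to the left, and an empty product of kernels is the identity. For a kernel or measure $\mathbf K$, the expression $\mathbf Kh^2$ means $\mathbf K(h^2)$. The constant function one is denoted by $\mathbf 1$.

### 2.2. Hidden Markov models

The hidden chain lives on a measurable space $(\mathsf X,\mathcal X)$. It has initial law $\chi$ and transition density $q:\mathsf X^2\to[0,\infty)$ with respect to a $\sigma$-finite measure $\mu$. The observations are fixed, and $g_s(x)$ is the likelihood of the $s$th one given $X_s=x$. Set

$$
\mathbf L_s(x,dy)=q(x,y)\,g_{s+1}(y)\,\mu(dy).
$$

The *smoothing distribution* $\phi_{0:t}$ is the probability measure proportional to $\chi(dx_0)g_0(x_0)\prod_{s<t}\mathbf L_s(x_s,dx_{s+1})$. Its last marginal is the *filter* $\phi_t$, and $\phi_{s+1}=\phi_s\mathbf L_s/\phi_s\mathbf L_s\mathbf 1$.

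Let $p_s(y)=\int\phi_s(dx)\,q(x,y)$, which is a probability density with respect to $\mu$. The *backward kernel* is

$$
\mathbf B_s(y,dx)=\frac{\phi_s(dx)\,q(x,y)}{p_s(y)}
$$

if $0<p_s(y)<\infty$, and $\mathbf B_s(y,\cdot)=\phi_s$ otherwise. For a function of $(x,y)=(x_s,x_{s+1})$, the kernel $\mathbf L_s$ integrates out $y$ and the kernel $\mathbf B_s$ integrates out $x$. By definition,

$$
\phi_s(dx)\,\mathbf L_s(x,dy)=(\phi_s\mathbf L_s)(dy)\,\mathbf B_s(y,dx). \tag{2.1}
$$

Iterating (2.1) gives $\phi_{0:t}(dx_{0:t})=\phi_t(dx_t)\,\mathbf T_t(x_t,dx_{0:t-1})$, where $\mathbf T_t(x_t,dx_{0:t-1})=\prod_{s<t}\mathbf B_s(x_{s+1},dx_s)$.

Write $m_s=\mathbf T_sh_s$. Then $m_0=0$ and $m_{s+1}=\mathbf B_s(m_s+\tilde h_s)$. Consequently,

$$
\Delta_s(x,y):=m_s(x)+\tilde h_s(x,y)-m_{s+1}(y)\qquad\text{satisfies}\qquad \mathbf B_s\Delta_s=0. \tag{2.2}
$$

Finally, for $s\le t$ and bounded $h$ on $\mathsf X^{t+1}$, let

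$$
\tilde{\mathbf D}_{s,t}h(x_s)=\int\{h(x_{0:t})-\phi_{0:t}h\}\,\mathbf T_s(x_s,dx_{0:s-1})\prod_{r=s}^{t-1}\mathbf L_r(x_r,dx_{r+1}).
$$

### 2.3. The PaRIS algorithm

The algorithm generates particles $\xi_s^i$ and statistics $\tau_s^i$, $1\le i\le N$. The weights are $\omega_s^i=g_s(\xi_s^i)$, with sum $\Omega_s$. Initially the $\xi_0^i$ are i.i.d. with law $\chi$, and $\tau_0^i=0$.

Let $\mathcal F_s$ be generated by all draws up to time $s$. Given $\mathcal F_s$, the following steps are carried out independently for each $i$.

1. Draw $\xi_{s+1}^i$ from the density $y\mapsto\sum_k\omega_s^kq(\xi_s^k,y)/\Omega_s$. This is the selection and mutation of the bootstrap filter.
2. Given $\xi_{s+1}^i$, draw i.i.d. indices $J^1,\dots,J^{\tilde N}$, taking the value $k$ with probability proportional to $\omega_s^kq(\xi_s^k,\xi_{s+1}^i)$.
3. Set $\tau_{s+1}^i=\tilde N^{-1}\sum_{j=1}^{\tilde N}\{\tau_s^{J^j}+\tilde h_s(\xi_s^{J^j},\xi_{s+1}^i)\}$.

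Thus $\tau_s^i$ estimates $m_s(\xi_s^i)$, and $\sum_i\omega_t^i\tau_t^i/\Omega_t$ estimates $\phi_tm_t=\phi_{0:t}h_t$.

## 3. Main results

### 3.1. Central limit theorem

**Assumption 1.** Each $g_s$ is bounded and strictly positive, and each $\tilde h_s$ is bounded.

Boundedness of the $\tilde h_s$ is implicit in [11], whose proofs use $\|h_t\|_\infty<\infty$. That paper also assumes that $q$ is bounded, which we do not.

**Theorem 1.** *Let Assumption 1 hold. Fix $t\ge0$, $\tilde N\ge1$, and bounded functions $f,\tilde f$ on $\mathsf X$. Put*

$$
\theta=\phi_t(m_tf+\tilde f),\qquad b_s=\mathbf L_s\cdots\mathbf L_{t-1}f,\qquad c_s=\tilde{\mathbf D}_{s,t}(h_tf+\tilde f),
$$

*where $f$ and $\tilde f$ are evaluated at $x_t$ in the last expression. Then, as $N\to\infty$,*

$$
\sqrt N\sum_{i=1}^N\frac{\omega_t^i}{\Omega_t}\big\{\tau_t^if(\xi_t^i)+\tilde f(\xi_t^i)-\theta\big\}\ \overset{\mathcal D}{\longrightarrow}\ \mathcal N\big(0,\sigma_t^2\langle f,\tilde f\rangle\big),
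$$

*where*

$$
\begin{aligned}
\sigma_t^2\langle f,\tilde f\rangle={}&\frac{\chi(g_0^2c_0^2)}{\{\chi(g_0\,\mathbf L_0\cdots\mathbf L_{t-1}\mathbf 1)\}^2}
+\sum_{s=0}^{t-1}\frac{\phi_s\mathbf L_s(g_{s+1}c_{s+1}^2)}{(\phi_s\mathbf L_s\cdots\mathbf L_{t-1}\mathbf 1)^2}\\
&+\sum_{s=0}^{t-1}\sum_{\ell=0}^{s}\tilde N^{\ell-(s+1)}\,
\frac{\phi_\ell\mathbf L_\ell\{(\mathbf B_\ell\Delta_\ell^2)\,\mathbf L_{\ell+1}\cdots\mathbf L_s(g_{s+1}b_{s+1}^2)\}}
{(\phi_\ell\mathbf L_\ell\cdots\mathbf L_{s-1}\mathbf 1)(\phi_s\mathbf L_s\cdots\mathbf L_{t-1}\mathbf 1)^2}.
\end{aligned}\tag{3.1}
$$

**Remark 2.** The second and third terms of (3.1) are exactly the variance stated in [11, Theorem 3]. The first term, which is the error of the initial sample, is absent there because the induction starts from variance zero. It cannot be omitted. For $t=0$ and $g_0=\mathbf 1$, the estimator is the average of the i.i.d. variables $\tilde f(\xi_0^i)$, with asymptotic variance $\operatorname{Var}_\chi(\tilde f)$, whereas both sums in (3.1) are empty. The corresponding term is present in the FFBSm variance of [5, Theorem 3.1]. Theorem 1 is therefore [11, Theorem 3] with this necessary correction and with a weaker hypothesis.

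Taking $f=\mathbf 1$ and $\tilde f=0$ gives the result for additive functionals.

**Corollary 3.** *Under Assumption 1, for all $t\ge0$ and $\tilde N\ge1$,*

$$
\sqrt N\Big(\sum_{i=1}^N\frac{\omega_t^i}{\Omega_t}\tau_t^i-\phi_{0:t}h_t\Big)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\sigma_t^2),\qquad \sigma_t^2:=\sigma_t^2\langle\mathbf 1,0\rangle .
$$

### 3.2. Asymptotic variance bounds

The form in which our proof produces the variance also shortens the stability analysis. We use the strong mixing condition of [11].

**Assumption 2.** There are positive constants $\underline\varepsilon,\bar\varepsilon,\underline\delta,\bar\delta$ such that $\underline\varepsilon\le q\le\bar\varepsilon$ and, for all $s$, $g_s\le\bar\delta$ and $\mathbf L_s\mathbf 1\ge\underline\delta$.

Put $\varrho=1-\underline\varepsilon/\bar\varepsilon$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\tilde N\ge2$. Then, for all $t$,*

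$$
\sigma_t^2\le\frac{\bar\delta}{\min(\underline\delta,\chi g_0)\,(1-\varrho)^3}\Big(4+\frac1{\tilde N-1}\Big)\sum_{s=0}^{t-1}\operatorname{osc}(\tilde h_s)^2. \tag{3.2}
$$

*If $\operatorname{osc}(\tilde h_s)\le H$ for all $s$, then moreover*

$$
\limsup_{t\to\infty}\frac{\sigma_t^2}{t}\le\frac{\bar\delta H^2}{\underline\delta\,(1-\varrho)^3}\Big(4+\frac1{\tilde N-1}\Big). \tag{3.3}
$$

For joint smoothing, (3.3) implies [11, Theorem 8], whose constant is at least as large. For marginal smoothing only one term $\tilde h_s$ is nonzero, and (3.2) is then uniform in time, as in [11, Theorem 9] but with a different constant.

## 4. Conclusions

The CLT for PaRIS follows from a one-step moment identity, a law of large numbers and a martingale. The backward draws enter the limit only through the variance $v_s$ of a statistic given its particle. This variance obeys the recursion (A.2) below, which contracts by the factor $1/\tilde N$; this is why two draws suffice for stability. The exponential inequality of [11] plays no part in the argument, and we have not reproved it.

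## Appendix A. Proofs

Fix $t$. Multiplying any $g_s$ by a positive constant changes neither the algorithm, nor $\phi_s$ and $\mathbf B_s$, nor any term of (3.1). We may therefore assume that

$$
\chi g_0=1,\qquad \phi_s\mathbf L_s\mathbf 1=1\quad(s\ge0). \tag{A.1}
$$

Then $\phi_0(dx)=g_0(x)\chi(dx)$ and $\phi_{s+1}=\phi_s\mathbf L_s$, and all denominators in (3.1) equal one. The letter $C$ denotes deterministic constants that do not depend on $N$ or on the point $y$ below.

### A.1. Two prefatory lemmas

Define the *residuals* $e_s^i=\tau_s^i-m_s(\xi_s^i)$. They are bounded by $2\sum_{r<t}\|\tilde h_r\|_\infty$ for $s\le t$. By (2.2), step 3 of the algorithm reads

$$
e_0^i=0,\qquad e_{s+1}^i=\frac1{\tilde N}\sum_{j=1}^{\tilde N}\big\{e_s^{J^j}+\Delta_s(\xi_s^{J^j},\xi_{s+1}^i)\big\}.
$$

For a function $F$ on $\mathsf X\times\mathbb R$, define the unnormalized particle measure recursively by

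$$
\gamma_s^NF=(\gamma_{s-1}^N\mathbf 1)\,\frac1N\sum_{i=1}^Ng_s(\xi_s^i)F(\xi_s^i,e_s^i),\qquad\gamma_{-1}^N\mathbf 1:=1 .
$$

Its mass is at most $\prod_{r\le s}\|g_r\|_\infty$. Let $\mathcal F_{-1}$ be the trivial $\sigma$-field. Given $\mathcal F_{s-1}$, the pairs $(\xi_s^i,e_s^i)$ are i.i.d.

We call $F$ *quadratic* if $F(x,e)=a_0(x)+a_1(x)e+a_2(x)e^2$. For such an $F$ with bounded coefficients, set

$$
\mathbf K_sF(x,e)=\int\mathbf L_s(x,dy)\Big[a_0(y)+a_1(y)\{e+\Delta_s(x,y)\}+\frac{a_2(y)}{\tilde N}\{e+\Delta_s(x,y)\}^2\Big].
$$

This is again quadratic with bounded coefficients. For $y\in\mathsf X$, let

$$
G_{s,y}(x,e)=q(x,y)\{e+\Delta_s(x,y)\}.
$$

**Lemma 5.** *Let $s<t$, and let $F$ be quadratic with bounded coefficients. Then*

$$
\big|\mathbb E[\gamma_{s+1}^NF\mid\mathcal F_s]-\gamma_s^N\mathbf K_sF\big|\le C\,\|a_2\|_\infty\int|\gamma_s^NG_{s,y}|\,\mu(dy).
$$

*Proof.* Write $p^N(y)=\gamma_s^N\{q(\cdot,y)\}$. Given $\mathcal F_s$, the particle $\xi_{s+1}^1$ has density $p^N/\gamma_s^N\mathbf 1$. Hence

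$$
\mathbb E[\gamma_{s+1}^NF\mid\mathcal F_s]=\int p^N(y)\,g_{s+1}(y)\,\mathbb E_y[F(y,e_{s+1}^1)]\,\mu(dy),
$$

where $\mathbb E_y$ denotes expectation given $\mathcal F_s$ and $\xi_{s+1}^1=y$. Points with $p^N(y)=0$ contribute nothing.

Under $\mathbb E_y$, the residual $e_{s+1}^1$ is the mean of $\tilde N$ independent copies of $W=e_s^J+\Delta_s(\xi_s^J,y)$, where $J$ is drawn as in step 2. Therefore

$$
\mathbb E_y[F(y,e_{s+1}^1)]=\mathbb E_y\Big[a_0(y)+a_1(y)W+\frac{a_2(y)}{\tilde N}W^2\Big]+\Big(1-\frac1{\tilde N}\Big)a_2(y)\,(\mathbb E_yW)^2 .
$$

By step 2, $p^N(y)\,\mathbb E_y[\psi(\xi_s^J,e_s^J)]=\gamma_s^N\{q(\cdot,y)\psi\}$ for every function $\psi$. So the first term on the right, integrated against $p^Ng_{s+1}\mu$, gives $\gamma_s^N\mathbf K_sF$. For the second term we use $|W|\le C$:

$$
p^N(y)\,(\mathbb E_yW)^2\le C\,|p^N(y)\,\mathbb E_yW|=C\,|\gamma_s^NG_{s,y}|. \qquad\square
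$$

Define bounded functions $v_s$ on $\mathsf X$, and linear functionals $\Phi_s$ on quadratic functions, by

$$
v_0=0,\qquad v_{s+1}=\tilde N^{-1}\mathbf B_s(v_s+\Delta_s^2),\qquad\Phi_sF=\phi_s(a_0+a_2v_s). \tag{A.2}
$$

For $F$ with bounded coefficients, (2.1) and $\mathbf B_s\Delta_s=0$ give

$$
\Phi_s\mathbf K_sF=\phi_{s+1}\big\{a_0+a_1\mathbf B_s\Delta_s+\tilde N^{-1}a_2\,\mathbf B_s(\Delta_s^2+v_s)\big\}=\Phi_{s+1}F. \tag{A.3}
$$

**Lemma 6.** *Let $s\le t$, and let $F$ be quadratic with $\phi_s$-integrable coefficients. Then $\gamma_s^NF\to\Phi_sF$ in $L^1$ as $N\to\infty$.*

*Proof.* For a bounded function $a$ of $x$ alone, Lemma 5 gives $\mathbb E[\gamma_{s+1}^Na\mid\mathcal F_s]=\gamma_s^N\mathbf L_sa$. Also $\mathbb E\gamma_0^Na=\phi_0a$. Thus

$$
\mathbb E\,\gamma_s^Na=\phi_sa, \tag{A.4}
$$

and this extends to all $a\ge0$ by monotone convergence. It follows that both $\mathbb E|\gamma_s^NF|$ and $|\Phi_sF|$ are at most $C\phi_s(|a_0|+|a_1|+|a_2|)$. By truncation it is therefore enough, at each time $s$, to treat bounded coefficients.

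In that case $\gamma_s^NF$ is an average of $N$ uniformly bounded, conditionally i.i.d. variables. It thus differs from $\mathbb E[\gamma_s^NF\mid\mathcal F_{s-1}]$ by at most $C/\sqrt N$ in $L^2$, and it remains to show that this conditional expectation tends to $\Phi_sF$ in $L^1$. For $s=0$ it equals $\phi_0a_0=\Phi_0F$.

Suppose that the lemma holds at some time $s<t$. Then $\gamma_s^N\mathbf K_sF\to\Phi_{s+1}F$ in $L^1$ by (A.3). By Lemma 5 and Tonelli's theorem, we need only show that

$$
\int\mathbb E|\gamma_s^NG_{s,y}|\,\mu(dy)\to0 .
$$

For $\mu$-almost every $y$ we have $p_s(y)<\infty$. For such $y$ the coefficients of $G_{s,y}$ are $\phi_s$-integrable, and $\Phi_sG_{s,y}=p_s(y)\,\mathbf B_s\Delta_s(y)=0$. So the integrand tends to zero by the induction hypothesis. By (A.4) it is bounded by $Cp_s(y)$, which is $\mu$-integrable. Dominated convergence completes the induction. $\square$

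### A.2. Proof of Theorem 1

*The martingale.* Since $\phi_{0:t}(h_tf+\tilde f)=\theta$ and $\mathbf T_sh_s=m_s$,

$$
c_s(x_s)=\int\Big[\Big\{m_s(x_s)+\sum_{r=s}^{t-1}\tilde h_r(x_r,x_{r+1})\Big\}f(x_t)+\tilde f(x_t)-\theta\Big]\prod_{r=s}^{t-1}\mathbf L_r(x_r,dx_{r+1}). \tag{A.5}
$$

Let $F_s(x,e)=c_s(x)+b_s(x)e$. We have $b_s=\mathbf L_sb_{s+1}$. Substituting $m_s+\tilde h_s=m_{s+1}+\Delta_s$ in (A.5) gives $c_s=\mathbf L_s(c_{s+1}+\Delta_sb_{s+1})$. Together these say that $F_s=\mathbf K_sF_{s+1}$. Since $c_t=m_tf+\tilde f-\theta$, identity (A.3) yields

$$
\phi_sc_s=\Phi_sF_s=\Phi_tF_t=\phi_tc_t=0. \tag{A.6}
$$

Put $M_s=\gamma_s^NF_s$ and $M_{-1}=0$. By Lemma 5 with $a_2=0$, and since $\mathbb EM_0=\phi_0c_0=0$, the sequence $(M_s)_{s=-1}^t$ is a martingale. As $F_t(\xi_t^i,e_t^i)=\tau_t^if(\xi_t^i)+\tilde f(\xi_t^i)-\theta$, the quantity in the theorem equals $\sqrt NM_t/\gamma_t^N\mathbf 1$. Lemma 6 gives $\gamma_t^N\mathbf 1\to1$, so by Slutsky's lemma it suffices to find the limit law of $\sqrt NM_t$.

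*Asymptotic normality.* Given $\mathcal F_{s-1}$, the variable $M_s$ is an average of $N$ i.i.d. variables bounded by $C$. They have mean $M_{s-1}$ and variance

$$
V_s^N=(\gamma_{s-1}^N\mathbf 1)\,\mathbb E[\gamma_s^N(g_sF_s^2)\mid\mathcal F_{s-1}]-M_{s-1}^2 .
$$

The function $g_sF_s^2$ is quadratic, and conditional expectation preserves $L^1$ convergence. Lemma 6 and (A.6) therefore give, in probability,

$$
V_s^N\to V_s:=\Phi_s(g_sF_s^2)=\phi_s\{g_s(c_s^2+b_s^2v_s)\}. \tag{A.7}
$$

For real $u$, Taylor's formula gives, with a deterministic constant in the remainder,

$$
\mathbb E\big[\exp\{\mathrm iu\sqrt N(M_s-M_{s-1})\}\mid\mathcal F_{s-1}\big]=\Big(1-\frac{u^2V_s^N}{2N}+O(N^{-3/2})\Big)^N\to\exp(-u^2V_s/2).
$$

The convergence is in probability, and hence in $L^1$, because the left side has modulus at most one. Consequently,

$$
\mathbb E\exp(\mathrm iu\sqrt NM_s)-\exp(-u^2V_s/2)\,\mathbb E\exp(\mathrm iu\sqrt NM_{s-1})\to0 .
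$$

Applying this for $s=0,\dots,t$ and using Lévy's continuity theorem, we find that $\sqrt NM_t$ converges in law to $\mathcal N(0,V_0+\dots+V_t)$.

*The variance.* We have $V_0=\chi(g_0^2c_0^2)$, which is the first term of (3.1), and

$$
V_{s+1}=\phi_s\mathbf L_s(g_{s+1}c_{s+1}^2)+\phi_{s+1}(v_{s+1}\,g_{s+1}b_{s+1}^2).
$$

For bounded $w$, (A.2) and (2.1) give

$$
\begin{aligned}
\phi_{s+1}(v_{s+1}w)&=\tilde N^{-1}\phi_s\mathbf L_s\{(\mathbf B_s\Delta_s^2)w\}+\tilde N^{-1}\phi_s(v_s\,\mathbf L_sw)\\
&=\sum_{\ell=0}^s\tilde N^{\ell-(s+1)}\phi_\ell\mathbf L_\ell\{(\mathbf B_\ell\Delta_\ell^2)\,\mathbf L_{\ell+1}\cdots\mathbf L_sw\},
\end{aligned}
$$

where the second line follows by iterating the first. Taking $w=g_{s+1}b_{s+1}^2$ shows that $V_0+\dots+V_t$ equals (3.1). $\square$

### A.3. Proof of Theorem 4

Take $f=\mathbf 1$ and $\tilde f=0$. After the rescaling (A.1), we have $g_0\le\bar\delta/\chi g_0$, with $\chi g_0$ denoting its original value, and $g_s\le\bar\delta/\underline\delta$ for $s\ge1$.

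For $s<t$, the function $b_s$ lies between $\underline\varepsilon I_s$ and $\bar\varepsilon I_s$, where $I_s=\mu(g_{s+1}b_{s+1})$. Since $\phi_sb_s=1$ and $b_t=\mathbf 1$, it follows that $b_s\le(1-\varrho)^{-1}$ for all $s\le t$.

Define the Markov kernels $\mathbf P_s(x,dy)=\mathbf L_s(x,dy)b_{s+1}(y)/b_s(x)$. Then

$$
\mathbf P_s(x,dy)\ge(1-\varrho)\,\frac{g_{s+1}(y)b_{s+1}(y)\,\mu(dy)}{I_s},\qquad\mathbf B_s(y,dx)\ge(1-\varrho)\,\phi_s(dx).
$$

Both kernels thus contract the oscillation of a function of the integrated variable by the factor $\varrho$.

Let $n_t=0$ and $n_s=\mathbf P_s(\tilde h_s+n_{s+1})$. By (A.5), $c_s=b_s(m_s+n_s-\theta)$. Put $\alpha_s=\operatorname{osc}(m_s)$, $\beta_s=\operatorname{osc}(n_s)$ and, for $s<t$, $H_s=\operatorname{osc}(\tilde h_s)$. By (A.6), the function $m_s+n_s-\theta$ has mean zero under the probability measure $b_s\phi_s$, so its modulus is at most $\alpha_s+\beta_s$. Hence (A.7) gives

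$$
V_s\le\frac{\|g_s\|_\infty}{1-\varrho}\big\{(\alpha_s+\beta_s)^2+\|v_s\|_\infty\big\}. \tag{A.8}
$$

We have $\alpha_0=\beta_t=0$, and for $s<t$,

$$
\alpha_{s+1}\le\varrho\alpha_s+H_s,\qquad\beta_s\le\varrho\beta_{s+1}+H_s .
$$

Let $S=\sum_{s<t}H_s^2$. By Minkowski's inequality, the vectors $(\alpha_s)_{s\le t}$ and $(\beta_s)_{s\le t}$ each have Euclidean norm at most $\sqrt S/(1-\varrho)$. Therefore both $\sum_{s\le t}(\alpha_s+\beta_s)^2$ and $\sum_{s<t}(\alpha_s+H_s)^2$ are at most $4S/(1-\varrho)^2$.

Next, $\mathbf B_s\Delta_s^2(y)$ is the variance of $m_s+\tilde h_s(\cdot,y)$ under $\mathbf B_s(y,\cdot)$, so it is at most $(\alpha_s+H_s)^2/4$. Summing (A.2) over $s$ gives

$$
\tilde N\sum_{s\le t}\|v_s\|_\infty\le\sum_{s\le t}\|v_s\|_\infty+\frac{S}{(1-\varrho)^2},
\qquad\text{so}\qquad
\sum_{s\le t}\|v_s\|_\infty\le\frac{S}{(\tilde N-1)(1-\varrho)^2}.
$$

Summing (A.8) over $0\le s\le t$ now proves (3.2).

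If $H_s\le H$ for all $s$, then $\beta_0\le H/(1-\varrho)$, so $V_0$ is bounded uniformly in $t$. Summing (A.8) over $1\le s\le t$, where $\|g_s\|_\infty\le\bar\delta/\underline\delta$, and using $S\le tH^2$ proves (3.3). $\square$

## References

[1] G. Cardoso, Y. Janati El Idrissi, S. Le Corff, E. Moulines and J. Olsson. State and parameter learning with PaRIS particle Gibbs. arXiv:2301.00900, 2023.

[2] N. Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist.*, 32(6):2385–2411, 2004.

[3] H.-D. Dau and N. Chopin. On backward smoothing algorithms. *Ann. Statist.*, 51(5), 2023. arXiv:2207.00976.

[4] P. Del Moral. *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, 2004.

[5] P. Del Moral, A. Doucet and S. S. Singh. A backward particle interpretation of Feynman–Kac formulae. *ESAIM M2AN*, 44(5):947–975, 2010. Theorem numbers refer to arXiv:0908.2556.

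[6] R. Douc, A. Garivier, E. Moulines and J. Olsson. Sequential Monte Carlo smoothing for general state space hidden Markov models. *Ann. Appl. Probab.*, 21(6):2109–2145, 2011.

[7] R. Douc and E. Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Ann. Statist.*, 36(5):2344–2376, 2008.

[8] P. Gloaguen, S. Le Corff and J. Olsson. A pseudo-marginal sequential Monte Carlo online smoothing algorithm. *Bernoulli*, 28(4), 2022. arXiv:1908.07254.

[9] A. Jasra. On the behaviour of the backward interpretation of Feynman–Kac formulae under verifiable conditions. arXiv:1312.5423, 2013.

[10] A. Mastrototaro, J. Olsson and J. Alenlöv. Fast and numerically stable particle-based online additive smoothing: the AdaSmooth algorithm. *J. Amer. Statist. Assoc.*, published online 2022. arXiv:2108.00432.

[11] J. Olsson and J. Westerborn. Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. arXiv:1412.7550, 2014. Journal version: *Bernoulli*, 23(3):1951–1996, 2017.
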